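\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\title{\textsc{On EFX allocations when more than two agents are not size monotonic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ indivisible goods are to be divided among $n$ agents with set monotonic valuation functions. Kumar and Roy showed that an EFX allocation exists if all but two agents are size monotonic. We prove two extensions. First, for every $k$, an EFX allocation exists if all but $k$ agents are size monotonic and at least $c(k)$ of these $n-k$ agents care only about the size of their bundles. The number $c(k)$ is large, but it depends on neither $m$ nor $n$. Second, an EFX allocation exists if the agents who are not size monotonic, however many, have at most two distinct valuation functions.
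\end{abstract}

\section{Introduction}

We study how to divide finitely many indivisible goods fairly, with no good left over. Envy cannot always be avoided, since a single valuable good can go to only one agent. Caragiannis et al.\ \cite{CKMPSW} therefore proposed envy-freeness up to any good (EFX): an agent may prefer another agent's bundle to her own, but not after any one good has been taken out of it.

A valuation function is set monotonic if adding goods to a bundle never lowers its value. It is size monotonic if a bundle with more goods is always at least as valuable as a bundle with fewer. The strict form of the latter property is also called \emph{leveled}. We call an agent \emph{arbitrary} if nothing beyond set monotonicity is assumed about her.

Plaut and Roughgarden \cite{PR} prove that EFX allocations exist for two arbitrary agents and for identical agents. Mahara \cite{Mahara} extends both results to any number of agents with two distinct valuation functions. Existence is also known for three agents of whom one is MMS-feasible \cite{AACGMM} (see \cite{AMMMSSW,AAFM} for extensions) and for three distinct additive valuation functions \cite{HGNV}. Recent preprints treat four additive agents \cite{four} and $m\le n+4$ goods \cite{threshold}. On the other hand, Akrami et al.\ \cite{AMMMSSW} show that EFX allocations need not exist for $n\ge3$ arbitrary agents.

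Christodoulou and Christoforidis \cite{CC} prove existence when all agents are leveled. The work closest to ours is that of Kumar and Roy \cite{KR}, who allow two arbitrary agents alongside any number of size monotonic ones. The case of two arbitrary agents and one leveled agent also appears in \cite[Corollary 5.8]{AMMMSSW}.

\subsection{Contribution of the Paper}

Since three arbitrary agents may have no EFX allocation, one might expect the theorem of Kumar and Roy to stop at two. Our main result (Theorem \ref{main}) allows \emph{any} number $k$ of arbitrary agents, with unrelated valuation functions, under one additional assumption. The other agents must be size monotonic, and at least $c(k)$ of them must be indifferent between bundles of equal size. The number $c(k)$ depends on $k$ alone, and the number of goods is unrestricted.

Our second result (Theorem \ref{types}) needs no such indifferent agents. It replaces the two arbitrary agents of \cite{KR} by two groups of any sizes, each sharing an arbitrary valuation function. It is thus a common generalization of the theorems of Kumar and Roy and of Mahara.

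The idea behind the main result is as follows. We set aside $t$ goods for each size monotonic agent and improve the bundles of the arbitrary agents by exchanges, each of which uses up at most one further good. When no exchange is left, we increase $t$. The difficulty is that an exchange may release a good which was harmless in a small bundle but causes envy in every bundle of size $t$. We use two devices against this. First, random sampling gives a large set of goods which can serve as padding for all values of $t$ at once. Second, if a bundle might release harmful goods later, we run the process until that bundle breaks up and then \emph{return} to the earlier value of $t$, keeping the bundle broken. Such detours have to be nested. Each level of nesting ties up one of the $k$ bundles, so the depth is bounded independently of $m$.

Several tools are borrowed. Minimal envied subsets and the procedure in Lemma \ref{select} are due to Chaudhury et al.\ \cite{CKMS}. The exchanges in Lemma \ref{improve} adapt the champion cycles of \cite{CGM,BCFF}. Letting size monotonic agents choose in turn, with prescribed sizes, comes from \cite{CC,KR}. Ranking one group above another, and letting a displaced agent take her favourite set from a list, are ideas of \cite{Mahara}. Keeping a second acceptable bundle for one agent is used in \cite{AACGMM,KR}. Inequality \eqref{deletion} and its proof are in the style of Talagrand \cite{Talagrand}.

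\section{Model}

There is a set $E$ of $m$ goods and a set $N$ of $n\ge2$ agents. Agent $i$ has a valuation function $v_i:2^E\to\mathbb R$. We write $S+g$ for $S\cup\{g\}$. A valuation function $v$ is
\begin{itemize}
\item \emph{set monotonic} if $S\subseteq S'$ implies $v(S)\le v(S')$;
\item \emph{size monotonic} if $|S|<|S'|$ implies $v(S)\le v(S')$;
\item \emph{size determined} if $|S|\le|S'|$ implies $v(S)\le v(S')$.
\end{itemize}
Each property implies the ones above it. We apply the same terms to agents. Throughout, the profile $v_N=(v_i)_{i\in N}$ consists of set monotonic functions. An \emph{allocation} is a collection $X_N=(X_i)_{i\in N}$ of pairwise disjoint, possibly empty, bundles whose union is $E$.

\begin{definition}
Agent $i$ is \emph{satisfied} in an allocation $X_N$ if $v_i(X_i)\ge v_i(X_j\setminus\{g\})$ for all $j\in N$ and $g\in X_j$. The allocation is \emph{EFX} if every agent is satisfied.
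\end{definition}

\begin{observation}
If $m\le n$, giving each agent at most one good is EFX. We therefore assume $m>n$.
\end{observation}

A valuation function is \emph{strict} if distinct sets have distinct values.

\begin{observation}\label{strict}
Break the ties of a set monotonic function first by size and then by a fixed order on $2^E$. The result is strict and set monotonic, and it preserves every strict comparison. Hence an agent who is satisfied under the new function is satisfied under the old one.
\end{observation}

\section{Results}

We first record the two theorems that we extend.

\begin{theorem}[Kumar and Roy \cite{KR}]\label{KR}
An EFX allocation exists if $n-2$ agents are size monotonic.
\end{theorem}

\begin{theorem}[Mahara {\cite[Theorem 1]{Mahara}}]\label{Mahara}
An EFX allocation exists if every agent has one of two set monotonic valuation functions.
\end{theorem}

For $k\ge1$, let $c(k)=500\,(16k^2)^{5k+10}$.

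\begin{theorem}\label{main}
Let $v_N$ be a set monotonic valuation profile and let $K\subseteq N$ with $|K|=k\ge1$. Suppose that all agents in $N\setminus K$ are size monotonic and that at least $c(k)$ of them are size determined. Then an EFX allocation exists.
\end{theorem}

The proof is given in Appendix \ref{proofmain}. Without size determined agents, we can still satisfy all but a bounded number of agents, and the exceptions can be named in advance.

\begin{corollary}\label{cor}
Let $v_N$ be a set monotonic valuation profile, let $|K|=k\ge1$, and suppose that all agents in $N\setminus K$ are size monotonic. For every $J\subseteq N\setminus K$ with $|J|=c(k)$, there is an allocation in which all agents outside $J$ are satisfied and no agent in $J$ envies a bundle from which any two goods have been removed.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with the valuation functions of $J$ replaced by $S\mapsto|S|$. Then $|X_j|\le|X_i|+1$ for all $i\in J$ and $j\in N$, and the claim follows from size monotonicity.
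\end{proof}

The next theorem contains Theorems \ref{KR} and \ref{Mahara}.

\begin{theorem}\label{types}
Let $v_A$ and $v_B$ be set monotonic valuation functions. If the valuation function of every agent is $v_A$, is $v_B$, or is size monotonic, then an EFX allocation exists.
\end{theorem}

The proof is given in Appendix \ref{prooftypes}. In both theorems, the size monotonic agents may have pairwise different valuation functions.

\section{Discussions}

For every $k\ge3$ there are $k$ set monotonic agents with no EFX allocation \cite[Theorem 1.3]{AMMMSSW}. So $c(k)$ cannot be replaced by $0$ for any $k\ge3$, whereas Theorem \ref{KR} says that it can for $k\le2$. Theorem \ref{main} shows that every counterexample acquires an EFX allocation once $c(k)$ size determined agents join it, however many goods it has. The three-agent counterexample also shows that Theorem \ref{types}, as stated, fails with three arbitrary valuation functions in place of two.

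We have not tried to optimize $c(k)$. We do not know whether the size determined agents in Theorem \ref{main} can be replaced by merely size monotonic ones. Their indifference is used only in Lemma \ref{complete}, and Corollary \ref{cor} is what we obtain without it. Kumar and Roy also give versions of Theorem \ref{KR} in which monotonicity is required only for certain bundle sizes. We do not pursue such refinements.

\appendix
\section{Appendix}

Both proofs use the following terms. Let $u=(u_i)$ be a vector of thresholds, one for each arbitrary agent. A set $S$ is \emph{envied by $i$ at $u$} if $v_i(S)>u_i$, and \emph{envied} if this holds for some arbitrary agent $i$. A set is \emph{safe at $u$} if none of its proper subsets is envied.

An inclusion-minimal envied set is safe. Subsets of safe sets are safe, and raising $u$ preserves safety. If all bundles of an allocation are safe at $u$ and $v_i(X_i)\ge u_i$, then agent $i$ is satisfied.

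\subsection{Proof of Theorem \ref{main}}\label{proofmain}

By Observation \ref{strict}, assume that $v_i$ is strict for $i\in K$. Put
\[
\ell=n-k,\qquad a_q=(16k^2)^{k+2-q}\quad(0\le q\le k+1),\qquad L=a_0,
\]
\[
T=\lfloor m/\ell\rfloor+1,\qquad U=3LT .
\]
Then $\ell\ge c(k)=500L^5$, $T\ge2$ and $m\ge \ell T/2$. For $i\in K$, $t\ge1$ and $D\subseteq E$, let
\[
w_i^t(D)=\max\{v_i(S):S\subseteq D,\ |S|<t\}.
\]

\subsubsection*{Goods used as padding}

\begin{lemma}\label{filler}
There is a partition of $E$ into non-empty sets $F,R_1,\dots,R_L$ such that $|F|\ge30L^4T$ and $w_i^t(F)\le w_i^t(R_j)$ for all $i\in K$, $1\le t\le T$ and $1\le j\le L$.
\end{lemma}

\begin{proof}
Let $p=1/(2L)$. Let $\cA$ be a non-empty family of subsets of a finite set $V$ that is closed under taking subsets. Let $\mu(\cA)$ be the probability that a random set, containing each element of $V$ independently with probability $p$, belongs to $\cA$. Let $D$ contain each element independently with probability $p/2$, and let $d(D,\cA)$ be the least number of elements whose deletion puts $D$ in $\cA$. We claim that
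\begin{equation}\label{deletion}
\mathbb E\,d(D,\cA)\le\ln(1/\mu(\cA)).
\end{equation}

We use induction on $|V|$, the case $V=\emptyset$ being trivial. Fix $e\in V$. On $V\setminus\{e\}$, consider $\cA_0=\{S:S\in\cA\}$ and $\cA_1=\{S:S+e\in\cA\}\subseteq\cA_0$. Write $\mu(\cA_0)=\gamma>0$ and $\mu(\cA_1)=\rho\gamma$, so that $\mu(\cA)=\gamma(1-p(1-\rho))$. Given $e\notin D$, the expected number of deletions is at most $\ln(1/\gamma)$. Given $e\in D$, we may either delete $e$ or, if $\rho>0$, keep it. So the expected number is then at most
\[
\ln(1/\gamma)+\min\{1,\ln(1/\rho)\}\le\ln(1/\gamma)+2(1-\rho).
\]
The last inequality is clear for $\rho\le1/2$, and follows from $\ln(1/\rho)\le(1-\rho)/\rho$ otherwise. Thus $\mathbb E\,d(D,\cA)\le\ln(1/\gamma)+p(1-\rho)\le\ln(1/\mu(\cA))$, proving \eqref{deletion}.

Now take $V=E$. Independently of $D$ and of the other goods, place each good in one of $R_1,\dots,R_L$ with probability $p$ each, and in none with probability $1/2$. For a triple $(i,t,j)$, let $\cA=\{S:w_i^t(S)\le w_i^t(R_j)\}$. The random number $\mu(\cA)$ is the distribution function of $w_i^t(R_j)$ evaluated at $w_i^t(R_j)$. Hence $\Pr(\mu(\cA)\le x)\le x$ for $x\in[0,1]$, and $\mathbb E\ln(1/\mu(\cA))\le1$. By \eqref{deletion}, each triple requires at most one deletion from $D$ on average.

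Obtain $F$ from $D$ by making the deletions for all $kTL$ triples and removing $R_1\cup\dots\cup R_L$. Then
\[
\mathbb E|F|\ge \frac{m}{8L}-kTL\ge\frac{500}{16}L^4T-kTL\ge30L^4T.
\]
Fix an outcome with $|F|\ge30L^4T$ and add all unplaced goods to $R_1$. Each $R_j$ is non-empty because $w_i^2(R_j)\ge w_i^2(F)>v_i(\emptyset)$.
\end{proof}

\subsubsection*{Frames}

Fix these sets. Let $G=E\setminus F$ and $\cR=\{R_1,\dots,R_L\}$. The \emph{core} of a set $S$ is $S\cap G$. All partitions below are partitions of $G$ that refine $\cR$. Their members, which are non-empty, are called \emph{cells}.

Let $Z$ be a subset of some $R_j$. To \emph{carve} $Z$ out of a partition $\Sigma$ is to remove the goods of $Z$ from their cells and make $Z$ a cell, discarding empty sets. We write $\Sigma[Z]$ for the result, and $\Sigma[\cW]$ for the result of carving every member of a family $\cW$ of pairwise disjoint sets. Such families may contain the empty set several times. A partition obtained from $\cR$ by at most $L$ carvings has at most $2L$ cells.

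For $D\subseteq G$ and $h\ge1$, define
\[
\delta_i^{t,h}(D)=\min\bigl\{w_i^t\bigl(D\cup(F\setminus H)\bigr):H\subseteq F,\ |H|\le hU\bigr\}.
\]
This is non-decreasing in $D$, non-increasing in $h$, and at least $w_i^t(D)$. Call $D$ \emph{$(t,h)$-quiet at $u$} if $\delta_i^{t,h}(D)\le u_i$ for all $i\in K$. In that case the union $H(D)$ of the $k$ minimizing sets has at most $khU$ goods, and
\begin{equation}\label{quiet}
\text{every subset of $D\cup(F\setminus H(D))$ with at most $t$ goods is safe at $u$.}
\end{equation}

The letter $\cZ$ always denotes a family of pairwise disjoint subsets of $G$, each with at least two goods. These will be the cores that we are trying to break up.

\begin{definition}
A \emph{frame for $\cZ$} is a triple $\Phi=(t,\Pi,\theta)$, where $1\le t\le T$, $\Pi$ is a partition with at most $2L$ cells and $\theta\in\mathbb R^K$, such that:
\begin{enumerate}[(F1)]
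\item $\theta_i\ge w_i^t(F)$ for all $i\in K$;
\item there are at most $6L^2$ subsets of $G$, called \emph{pieces}, each $(t,a_1)$-quiet at $\theta$, such that every good of $G$ lies in a piece, in a member of $\cZ$, or in a singleton cell of $\Pi$.
\end{enumerate}
\end{definition}

A frame for $\cZ$ is also a frame for every larger family. For pairwise disjoint bundles $X=(X_i)_{i\in K}$, let $u(X)=(v_i(X_i))_{i\in K}$ and let $P(X)=E\setminus\bigcup_{i\in K}X_i$ be the \emph{pool}. The \emph{cores of $X$} are the cores of its bundles.

\begin{definition}
We say that $X$ \emph{respects} the frame $(t,\Pi,\theta)$ if:
\begin{enumerate}[(X1)]
\item $u(X)\ge\theta$, and every $X_i$ has at most $t$ goods and is safe at $u(X)$;
\item every core of $X$ is contained in a cell of $\Pi$;
\item every singleton cell of $\Pi$ contained in $P(X)$ is the core of a $t$-element subset of $P(X)$ that is safe at $u(X)$, and these subsets, called \emph{covers}, can be chosen pairwise disjoint.
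\end{enumerate}
We say that $X$ \emph{fits} the frame if, in addition, $|P(X)|\ge\ell t$. We say that $X$ \emph{keeps} $\cZ$ if every member of $\cZ$ is a core of $X$.
\end{definition}

The bundles and covers together contain at most $(k+2L)T\le U$ goods.

\begin{lemma}\label{complete}
Suppose that $X$ keeps $\cZ$ and respects a frame $(t,\Pi,\theta)$ for $\cZ$. If
\[
\ell\cdot\max\Bigl\{t-1,\ \max_{i\in K}|X_i|\Bigr\}\le|P(X)|\le\ell t,
\]
then $X$ extends to an EFX allocation.
\end{lemma}

\begin{proof}
Since $n<m\le nt$, we have $t\ge2$. Let $J$ be the set of size determined agents in $N\setminus K$, and let $J'=N\setminus(K\cup J)$. Give each agent of $J\cup J'$ a quota $t-1$ or $t$, with total $|P(X)|$, assigning the quota $t-1$ to agents of $J$ first. Distribute the pool in three rounds.

First, give the covers to distinct agents of $J$, dropping one good of $F$ from a cover when the quota is $t-1$. The sets $H(D)$ of the pieces have at most $6L^2\cdot LU=18L^4T$ goods in total. So we can set aside a reserve $Q$ of $7L^2t$ unallocated goods of $F$ outside all of them. Split the other unallocated goods into at most $7L^2$ \emph{parts}, each contained in a piece or in $F$. By \eqref{quiet} and (F1), every set of at most $t$ goods drawn from one part and $Q$ is safe at $u(X)$.

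Second, the agents of $J'$ choose in non-decreasing order of quota. Each takes her favourite set of the size of her quota among the unallocated sets that lie within one part. Such a set exists: at least $c(k)-2L$ agents of $J$ are still waiting, so the parts still contain at least $(c(k)-2L)(t-1)-7L^2t\ge7L^2t$ goods.

Third, each waiting agent fills her quota from one non-empty part. If that part is too small, she takes all of it and makes up the difference from $Q$. This happens at most once per part, so $Q$ suffices. When all parts are empty, the remaining agents fill their quotas from $Q$. As the quotas sum to $|P(X)|$, this gives an allocation.

All bundles are safe at $u(X)$, so the agents of $K$ are satisfied. No bundle has more than $t$ goods, so the agents of $J$ and the agents with quota $t$ are satisfied. Finally, suppose $j\in J'$ has quota $t-1$. Then all agents of $J$ have quota $t-1$, and $|P(X)|<\ell t$ gives $|X_i|\le t-1$ for $i\in K$. So every bundle of size $t$ was taken from a single part after $j$ chose. Its subsets of size $t-1$ were available to $j$, and hence $j$ is satisfied.
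\end{proof}

\begin{lemma}\label{improve}
Suppose that $X$ fits $\Phi=(t,\Pi,\theta)$ and $|P(X)|>\ell t$. Fix the covers, and let $H$ be the set of goods of $F$ in the bundles and covers. Let $D\subseteq P(X)$ be a possibly empty subset of a cell of $\Pi$. Suppose some subset of $D\cup(F\setminus H)$ with at most $t$ goods is envied at $u(X)$. Then there is a $Y$ that fits $\Phi$, Pareto dominates $X$, and has each of its cores contained in $D$ or in a core of $X$.
\end{lemma}

\begin{proof}
Envy and safety refer to $u(X)$. Let $S_0$ be a minimal envied subset of $D\cup(F\setminus H)$ with at most $t$ goods, and let $i_0$ envy it. Suppose that $S_0,\dots,S_r$ and distinct agents $i_0,\dots,i_r$ have been defined.
\begin{enumerate}[(a)]
\item If $|X_{i_r}|=t$, give $S_0,\dots,S_r$ to $i_0,\dots,i_r$ respectively, in place of their bundles, and stop.
\item Otherwise, choose a good $d_r\in F\setminus(H\cup S_0)$ not chosen before. If $X_{i_r}+d_r$ is safe, give it to $i_r$ and stop.
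\item Otherwise, let $S_{r+1}$ be a minimal envied proper subset of $X_{i_r}+d_r$, and let $i_{r+1}$ envy it. If $i_{r+1}=i_j$ for some $j\le r$, give $S_{j+1},\dots,S_{r+1}$ to $i_{j+1},\dots,i_{r+1}$ respectively, in place of their bundles, and stop. If not, continue with $r+1$.
\end{enumerate}
The procedure stops because $K$ is finite. The result $Y$ Pareto dominates $X$, satisfies (X1) and (X2), and has cores as required. Since $|S_{j+1}|\le|X_{i_j}|<t$ for each $j$ for which $S_{j+1}$ is defined, and $|S_0|\le t$, the pool shrinks only in (b), and then by one good. Thus $|P(Y)|\ge\ell t$.

For (X3), let $\{x\}$ be a singleton cell. If $x\in P(X)$, then either $x$ is handed out as part of $S_0$ or its cover is untouched. Otherwise $\{x\}$ is the core of some $X_i$. By (F1), no $S_{j+1}$ is contained in $F$. So if such a set is formed from $X_i$, it contains $x$. The only way for $x$ to enter the pool is therefore that $i=i_r$ in (a). In that case all of $X_i$ enters the pool, and it serves as a cover.
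\end{proof}

The next lemma is the procedure of \cite{CKMS}, run for several copies of each agent and confined to cells.

\begin{lemma}\label{select}
Let $\Sigma$ be a partition with $\cZ\subseteq\Sigma$, and let $t,h,b$ be positive integers. There are $\theta\in\mathbb R^K$ and a family $\cW$ of $kb$ pairwise disjoint sets, $b$ for each agent of $K$, each empty or contained in a cell of $\Sigma\setminus\cZ$, such that:
\begin{enumerate}[(i)]
\item $\delta_i^{t,h}(W)\ge\theta_i$ for each set $W$ of agent $i$;
\item the empty set, all proper subsets of members of $\cW$, and all sets $C\setminus\bigcup\cW$ with $C\in\Sigma\setminus\cZ$ are $(t,h)$-quiet at $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $kb$ empty sets. At all times, let $\theta_i$ be the least value of $\delta_i^{t,h}$ on the sets of $i$. Then (i) holds and the empty set is quiet. Suppose some $C\setminus\bigcup\cW$ with $C\in\Sigma\setminus\cZ$ is not quiet. Take a minimal subset $D$ of it that is not quiet, say $\delta_i^{t,h}(D)>\theta_i$, and replace a set of $i$ that attains $\theta_i$ by $D$. No threshold falls, so proper subsets of members of $\cW$ are still quiet. The sum of the values of the $kb$ sets to their agents rises, so the process ends.
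\end{proof}

\subsubsection*{The induction}

Let $\Phi=(t,\Pi,\theta)$ be a frame. An \emph{$h$-witness of agent $i$ for $\Phi$} is a set $W\subseteq G$ with $\delta_i^{t,h}(W)\ge\theta_i$. An $h$-witness is also an $h'$-witness for $h'\le h$. A partition $\Sigma$ is \emph{$h$-compatible} with $\Phi$ if it refines $\Pi$ and there are $kh$ pairwise disjoint $h$-witnesses, $h$ for each agent of $K$, each of which is empty or a cell of both $\Pi$ and $\Sigma$. Witnesses are what will let us return to $\Phi$ from a larger bundle size.

We say that $Y$ is \emph{derived from} $(X,\Sigma)$ if every core of $Y$ is contained in a core of $X$ or in a cell of $\Sigma$.

\begin{proposition}\label{induction}
Suppose that there is no EFX allocation. Let $|\cZ|=q\le k+1$, let $\Phi=(t,\Pi,\theta)$ be a frame for $\cZ$, and let $X$ fit $\Phi$. Let $\Sigma\supseteq\cZ$ be a partition that is $a_q$-compatible with $\Phi$ and is obtained from $\cR$ by carving at most $L-a_q$ sets, among them the members of $\cZ$. Then some $Y$ derived from $(X,\Sigma)$ fits $\Phi$ and does not keep $\cZ$.
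\end{proposition}

\begin{proof}
We use downward induction on $q$. If $q=k+1$, take $Y=X$, which has only $k$ bundles. Let $q\le k$ and write $a=a_{q+1}$, so that $a_q=16k^2a$ and $a>k$.

\medskip\noindent\textbf{Step 1: frames for the larger sizes.}
Let $\cW_0$ and $\cW_{T+1}$ be empty families. For $1\le s\le T$, obtain $\cW_s$ and $\theta^s$ from Lemma \ref{select}, with $(s,a)$ in place of $(t,h)$, as follows.
\begin{itemize}
\item First, for even $s$, use the partition $\Sigma$ and $b=4ka$.
\item Then, for odd $s$, use the common refinement of $\Sigma[\cW_{s-1}]$ and $\Sigma[\cW_{s+1}]$, which has at most $4L^2$ cells, and $b=2a$.
\end{itemize}
Each $\cW_s$ has at most $4k^2a$ members, each contained in a cell of $\Sigma$. Let $\cW_s^*$ consist of the at most $12k^2a$ members of $\cW_{s-1}$, $\cW_s$ and $\cW_{s+1}$. By Lemma \ref{select}(ii),
\begin{equation}\label{untouched}
\begin{gathered}
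\text{the empty set, and each cell of $\Sigma\setminus\cZ$ meeting no member of $\cW_s^*$,}\\
\text{is $(s,a)$-quiet at $\theta^s$.}
\end{gathered}
\end{equation}

For $t<s\le T$, put $\Pi_s=\Sigma[\cW_s]$ and $\Phi_s=(s,\Pi_s,\theta^s)$. We check that $\Phi_s$ is a frame for $\cZ$. The sets carved to obtain $\Sigma$ and the members of $\cW_s^*$ number at most $L-a_q+12k^2a<L$. So $\Pi_s$ has at most $2L$ cells, and some $R_j$ meets none of these sets. This $R_j$ is a cell of $\Sigma\setminus\cZ$, and \eqref{untouched} and Lemma \ref{filler} give
\[
\theta_i^s\ge\delta_i^{s,a}(R_j)\ge w_i^s(R_j)\ge w_i^s(F).
\]
This is (F1). For (F2), take as pieces the at most $4L^2$ sets $C\setminus\bigcup\cW_s$ of Lemma \ref{select}(ii), and two proper subsets covering each member of $\cW_s$ that has at least two goods. These are $(s,a_1)$-quiet since $a\le a_1$. Members of $\cW_s$ with one good are singleton cells of $\Pi_s$.

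Put $\Phi_t=\Phi$ and $\Pi_t=\Pi$. For $t\le s<T$, let $\Sigma_s$ be the common refinement of $\Pi_s$ and $\Pi_{s+1}$. Thus $\Sigma_t=\Sigma[\cW_{t+1}]$. For $s>t$, we get $\Sigma_s$ from $\Sigma$ by carving $\cW_s$ and $\cW_{s+1}$, the family of even index first. In every case $\Sigma_s$ refines $\Sigma$ and contains $\cZ$. Moreover:
\begin{quote}
$(\ast)$ For each of the frames $\Phi_s$ and $\Phi_{s+1}$, there are pairwise disjoint $a$-witnesses, $2a$ for each agent of $K$, each of which is empty or a cell both of $\Sigma_s$ and of the partition of that frame.
\end{quote}
To see this, first let $s>t$. The $2ka$ members of the family of odd index stay whole in $\Sigma_s$. Each of them meets at most one member of the family of even index, so at least $4ka-2ka\ge2a$ sets of each agent in that family also stay whole. Now let $s=t$. All members of $\cW_{t+1}$ stay whole. Each meets at most one of the witnesses for $\Phi$ given by compatibility, which leaves at least $a_q-4k^2a\ge2a$ of these for each agent.

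For $t\le s\le T$, call $Y$ \emph{$s$-admissible} if it is derived from $(X,\Sigma)$ and fits $\Phi_s$. Suppose, for a contradiction, that every $t$-admissible $Y$ keeps $\cZ$.

\medskip\noindent\textbf{Step 2: returning to size $t$.}
We show that every $s$-admissible $Y$ keeps $\cZ$. Suppose instead that $s>t$ and that $Z_0\in\cZ$ is not a core of $Y$. The cores of $Y$, the members of $\cZ$ and the members of $\cW_s^*$ each lie in a cell of $\Sigma$. So each meets at most one of the $a_q$-witnesses for $\Phi$ given by compatibility. As $a_q-12k^2a-2k\ge k+1$, we can choose $k+1$ of these witnesses for each agent that meet none of those sets. By \eqref{untouched}, the chosen witnesses are $(s,a)$-quiet at $u(Y)$.

Make a list of pairwise disjoint sets, all safe at $u(Y)$, as follows.
\begin{enumerate}[(i)]
\item List the bundles of $Y$. Also list the cover of each singleton cell of $\Pi$ that lies in $P(Y)$ and is not a chosen witness. These covers exist because $\Pi_s$ refines $\Pi$. Cut each listed set with more than $t$ goods down to $t$ goods, retaining a good of its core if the core is non-empty.
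\item Treat the chosen witnesses in turn. For a witness $W$ of agent $i$, let $H$ consist of $H(W)$ and the goods of $F$ listed so far. The list never has more than $k+2L+k(k+1)\le3L$ sets, so $|H|\le kaU+U\le a_qU$. Hence there is $S\subseteq W\cup(F\setminus H)$ with $|S|<t$ and $v_i(S)\ge\theta_i$. Extend $S$ to a $t$-element subset of $W\cup(F\setminus H)$, containing $W$ if $|W|=1$, and list this subset. It is safe by \eqref{quiet}.
\end{enumerate}
Every singleton cell of $\Pi$ is now the core of a listed set.

Agents whose bundles were not cut continue to own them. All other listed sets are unowned and have exactly $t$ goods. While some agent of $K$ owns no set, let her take her favourite among the unowned listed sets and the proper subsets of the owned ones. If she takes a proper subset of an owned set, it replaces that set on the list, and the previous owner is left with no set.

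A step of the first kind reduces the number of agents without a set. A step of the second kind preserves this number and shrinks a listed set. So at most $k$ unowned sets are taken, and the process ends with bundles $Y'$. We claim that $Y'$ fits $\Phi$.

Throughout the process, each owner values her set at least as much as every proper subset of every listed set. For each agent $i$, one of her $k+1$ sets from (ii) stays unowned, and it has a proper subset worth at least $\theta_i$ to her. This gives (X1). It also shows, by strictness, that every set taken by $i$ is worth more than $\theta_i$ to her.

By (F1), a proper subset taken in the process is therefore never contained in $F$. So every singleton cell of $\Pi$ remains the core of a listed set. If this set is unowned at the end, it is a cover. This gives (X3).

All listed sets have their cores inside cells of $\Sigma$. This gives (X2) and shows that $Y'$ is derived from $(X,\Sigma)$. Finally, exactly one unowned set of size $t$ was taken for each bundle that was cut, so $|P(Y')|\ge|P(Y)|\ge\ell t$.

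Hence $Y'$ is $t$-admissible. Since $Z_0$ is a cell of $\Sigma$, each core of $Y$ is disjoint from $Z_0$ or is a proper subset of it. The chosen witnesses are disjoint from $Z_0$, and the core of a cover has one good while $|Z_0|\ge2$. So $Z_0$ is not a core of $Y'$, a contradiction.

\medskip\noindent\textbf{Step 3: breaking up unsuitable cores.}
Let $s$ be the largest index for which an $s$-admissible $Y$ exists. There is such an index because $X$ is $t$-admissible, and $s<T$ because $\ell s\le m$. Call a core \emph{split} if it lies in no cell of $\Sigma_s$, and let $\psi(Y)$ be the sum of $|C|^2$ over the split cores $C$ of $Y$. Choose an $s$-admissible $Y$ that minimizes $\psi(Y)$ and, subject to this, maximizes $\sum_{i\in K}v_i(Y_i)$.

We claim that $\psi(Y)=0$. Suppose $Z$ is a split core of $Y$, so that $|Z|\ge2$. The members of $\cZ$ are cores of $Y$ and are not split, so $Z$ is disjoint from them. Put $\cZ'=\cZ\cup\{Z\}$ and $\Sigma'=\Sigma_s[Z]\supseteq\cZ'$. By (X2), $Z$ lies in a cell of $\Pi_s$. Therefore $\Sigma'$ refines $\Pi_s$, and $Z$ meets at most one of the witnesses for $\Phi_s$ in $(\ast)$. Thus $\Sigma'$ is $a$-compatible with $\Phi_s$. It is obtained from $\cR$ by carving at most $L-a_q+8k^2a+1\le L-a$ sets, among them the members of $\cZ'$.

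The induction hypothesis gives a $Y'$, derived from $(Y,\Sigma')$, that fits $\Phi_s$ and does not keep $\cZ'$. Every core of $Y'$ lies in a core of $Y$ or in a cell of $\Sigma_s$. So $Y'$ is $s$-admissible and, by Step 2, keeps $\cZ$. Hence $Z$ is not a core of $Y'$. The split cores of $Y'$ are thus pairwise disjoint subsets of split cores of $Y$, and none equals $Z$. This gives $\psi(Y')<\psi(Y)$, a contradiction.

\medskip\noindent\textbf{Step 4: passing to size $s+1$.}
As $Y$ keeps $\cZ$ and there is no EFX allocation, Lemma \ref{complete} gives $|P(Y)|>\ell s$. Let $H$ be the set of goods of $F$ in the bundles and covers of $Y$, so $|H|\le U$. If $D$ is empty or is a cell of $\Sigma_s$ contained in $P(Y)$, then
\begin{equation}\label{settled}
w_i^{s+1}\bigl(D\cup(F\setminus H)\bigr)\le v_i(Y_i)\qquad\text{for all }i\in K.
\end{equation}
Otherwise Lemma \ref{improve} would give an $s$-admissible Pareto improvement of $Y$ with no split core.

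We check that $Y$ respects $\Phi_{s+1}$. Each core of $Y$ lies in a cell of $\Sigma_s$, which gives (X2). For the same reason, each core meets at most one of the $2a>k$ witnesses of agent $i$ for $\Phi_{s+1}$ in $(\ast)$. So one of them, say $W$, lies in $P(Y)$, and \eqref{settled} gives $\theta_i^{s+1}\le\delta_i^{s+1,a}(W)\le v_i(Y_i)$. This proves (X1). For (X3), extend each singleton cell of $\Pi_{s+1}$ in $P(Y)$ by $s$ goods of $F\setminus H$, using different goods for different cells. These singletons are cells of $\Sigma_s$, so the resulting sets are safe by \eqref{settled}.

By the maximality of $s$, $Y$ does not fit $\Phi_{s+1}$. Hence $\ell s<|P(Y)|<\ell(s+1)$. All bundles of $Y$ have at most $s$ goods, so Lemma \ref{complete}, applied to $\Phi_{s+1}$, gives an EFX allocation. This contradiction proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose there is no EFX allocation. Let $\cZ$ be the empty family and let $\theta_i=v_i(\emptyset)$. The function $w_i^1$ is constant and equal to $\theta_i$. So $\Phi=(1,\cR,\theta)$ is a frame for $\cZ$, with the single piece $G$, and $\cR$ is $a_0$-compatible with $\Phi$, with empty witnesses. The collection of $k$ empty bundles fits $\Phi$, each singleton cell being its own cover. Proposition \ref{induction} with $q=0$ now gives a $Y$ that does not keep the empty family, which is impossible.
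\end{proof}

\subsection{Proof of Theorem \ref{types}}\label{prooftypes}

The notation of Appendix \ref{proofmain} is not used here. Split $N$ into groups $A$, $B$ and $C$, where $A$ has valuation function $v_A$, $B$ has $v_B$, and the agents of $C$ are size monotonic. Since $n\ge2$, we may assume that $A$ and $B$ are non-empty, by moving an agent into an empty group and redefining that group's function. By Theorem \ref{Mahara}, we may assume $\ell:=|C|\ge1$. By Observation \ref{strict}, we may assume that $v_A$ and $v_B$ are strict. All agents of $A$ will share a threshold $u_A$, and all agents of $B$ a threshold $u_B$.

A \emph{state} consists of a level $t\ge1$ and $n$ pairwise disjoint sets: a bundle $X_i$ of at most $t$ goods for each $i\in A\cup B$, and $\ell$ \emph{spare} sets of exactly $t$ goods. All $n$ sets must be safe at
\[
u_A=\min_{i\in A}v_A(X_i),\qquad u_B=\min_{i\in B}v_B(X_i).
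\]
A set with exactly $t$ goods is \emph{full}. A good in none of the $n$ sets is \emph{left over}. The following lemma shows that one extra set for $A$ makes up for one missing set for $B$.

\begin{lemma}\label{surplus}
Let $t\ge1$ and $u_A,u_B\in\mathbb R$. Consider $n$ pairwise disjoint sets of at most $t$ goods, all safe at $(u_A,u_B)$, divided into families $\cA$ and $\cB$. Suppose that $\cA$ consists of $|A|+1$ sets with $v_A\ge u_A$, not all empty, and that $\cB$ consists of $|B|-1$ sets with $v_B\ge u_B$ and $\ell$ full sets. Then there is a state of level at most $t$ in which $A$ holds all members of $\cA$ but one, and the remaining member is spare or is held by $B$.
\end{lemma}

\begin{proof}
Call a set \emph{acceptable} if $v_B\ge u_B$ on it. We lower $t$ and $u_B$ and shrink members of $\cB$, maintaining the following properties. All $n$ sets are safe and have at most $t$ goods. In $\cB$, at least $\ell-1$ members are full, at least $|B|-1$ are acceptable, and every member that is not full is acceptable.

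Suppose exactly $\ell-1$ members of $\cB$ are full, so that the other $|B|$ are acceptable. If $\cA$ has a full member, make it and the full members of $\cB$ spare, give the rest of $\cA$ to $A$ and the rest of $\cB$ to $B$, and stop. Otherwise $t\ge2$, because $\cA$ has a non-empty member. Remove one good from each full member of $\cB$ and lower $t$ by one. The properties are preserved.

Suppose at least $\ell$ members of $\cB$ are full. Let $S$ maximize $v_B$ among the members of $\cA$ and the proper subsets of members of $\cB$. Replace $u_B$ by $\min\{u_B,v_B(S)\}$. By the choice of $S$, all $n$ sets remain safe. If $S\in\cA$, give $B$ the set $S$ and $|B|-1$ acceptable members of $\cB$, including all those that are not full. Make the other $\ell$ members of $\cB$ spare, give the rest of $\cA$ to $A$, and stop. Otherwise, replace a member of $\cB$ that properly contains $S$ by $S$. The properties are again preserved.

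Each step that does not stop lowers $t$ or shrinks a set, so the process stops. The minima that define the final thresholds are at least the current $u_A$ and $u_B$, so the result is a state.
\end{proof}

\begin{proof}[Proof of Theorem \ref{types}]
Empty bundles and $\ell$ singletons form a state of level $1$. In any state, let $\alpha\in A$ and $\beta\in B$ attain $u_A$ and $u_B$. By strictness, $\alpha$ is unique unless $X_\alpha=\emptyset$. The \emph{score of $A$} is the pair $(u_A,-|\{i\in A:v_A(X_i)=u_A\}|)$, ordered lexicographically. The score of $B$ is defined in the same way. The \emph{flag} is $1$ if $X_\alpha$ is full and $A$ envies a bundle held by $B$, and is $0$ otherwise. Choose a state that lexicographically maximizes
\[
(\text{score of }A,\ t,\ \text{flag},\ \text{score of }B).
\]
Let $P=E\setminus\bigcup_{i\in A\cup B}X_i$. If no good is left over, giving the spare sets to $C$ is EFX. So assume that some good is left over.

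Suppose that no subset of $P$ with at most $t$ goods is envied. Then $|P|<\ell(t+1)$, since otherwise the same bundles would belong to a state of level $t+1$. Give the agents of $C$ quotas $t$ or $t+1$ with total $|P|$. In non-decreasing order of quota, let each take her favourite remaining subset of $P$ of that size. All bundles are safe, so $A$ and $B$ are satisfied. An agent with quota $t$ could have chosen any $t$-element subset of any bundle of size $t+1$. Together with size monotonicity, this shows that the allocation is EFX.

It remains to rule out an envied set $S_0\subseteq P$ with $|S_0|\le t$. If there is one, we claim that the spare sets can be chosen so that, for some spare set $Q$ and some left-over good $g$, the set $Q+g$ contains an envied set of at most $t$ goods. If not, then for every choice of safe spare sets, exchanging a good of a spare set with a left-over good keeps that set safe. By at most two such exchanges, any good of $S_0\setminus Q$ can be moved into a fixed spare set $Q$ in place of a good outside $S_0$. Eventually $S_0\subseteq Q$, a contradiction.

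Changing the spare sets does not affect the maximized vector. So fix such $Q$ and $g$, and a minimal envied set $S\subseteq Q+g$ with $|S|\le t$. We will use the following consequence of Lemma \ref{surplus}.
\begin{quote}
$(\dagger)$ If $\cA$ consists of the bundles $X_i$ with $i\in A\setminus\{\alpha\}$ and two sets envied by $A$, then the resulting state has a higher score of $A$, whichever member of $\cA$ is left out.
\end{quote}

\textbf{Case A: the flag is $1$.} Let $A$ envy $X_j$, where $j\in B$. Let $X_\alpha$ replace $Q$ as a spare set. If $B$ envies $S$, give $X_j$ to $\alpha$ and $S$ to $j$. Otherwise $A$ envies $S$, and we apply $(\dagger)$ to $X_j$ and $S$, with $\cB$ consisting of the spare sets and the bundles of $B\setminus\{j\}$. Either way the score of $A$ rises, a contradiction.

\textbf{Case B: the flag is $0$.} We first find a safe set $Z$ of at most $t$ goods that $A$ envies, and a further good $y$.
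\begin{itemize}
\item If $X_\beta$ is full, let it replace $Q$ as a spare set, and put $Z=S$.
\item If $X_\beta$ is not full, let $Z$ be a minimal envied subset of $X_\beta+g$. It exists because $B$ envies $X_\beta+g$.
\end{itemize}
If $B$ envied $Z$, giving $Z$ to $\beta$ would raise the score of $B$ without lowering an earlier coordinate. So $A$ envies $Z$ and $B$ does not. In particular, $Z$ is a proper subset of $Q+g$ in the first case and of $X_\beta+g$ in the second. Let $y$ be a good in the difference. The bundles $X_i$ with $i\ne\beta$, the spare sets, $Z$ and $\{y\}$ are pairwise disjoint. Let $\cB$ consist of the spare sets and the bundles of $B\setminus\{\beta\}$.

Suppose $X_\alpha$ is not full. Let $Z'$ be a minimal envied subset of $X_\alpha+y$. If $B$ envies $Z'$, give $Z$ to $\alpha$ and $Z'$ to $\beta$. Otherwise apply $(\dagger)$ to $Z$ and $Z'$. Either way the score of $A$ rises, a contradiction.

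Suppose $X_\alpha$ is full. Apply Lemma \ref{surplus} with $\cA$ consisting of $Z$ and all bundles of $A$. The new state has $X_\alpha$ among its sets, so its level is $t$. Every member of $\cA$ other than $X_\alpha$ is worth more than $u_A$ to $A$. If the member left out is $X_\alpha$, the score of $A$ has risen. Otherwise this score is unchanged, and $A$ envies the member left out. If that member is spare, exchanging it with $X_\alpha$ raises the score of $A$. If it is held by $B$, the flag has risen to $1$. Each possibility contradicts the choice of the state, and the proof is complete.
\end{proof}

\end{document}
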